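# The Order Barrier for Pathwise Gradients on Finite Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathwise gradient estimator for a discrete variable has order $D$ if it is unbiased for all polynomial losses of degree at most $D$. With $K$ outcomes, existing constructions reach order $K$ for a scalar variable and order 2 for a one-hot vector. We determine the best order in every dimension between these two cases. Over all supports of $K$ points that affinely span $\mathbb R^d$, it is exactly $\lceil K/d\rceil$. The upper bound holds for every estimator that sees the loss only through its gradients on the support, including nonlinear and many-sample estimators. It extends to higher derivatives, and it limits the number of parameter directions that can remain unbiased above the barrier. Closed-form single-sample estimators attain the bound by integrating along a curve. We prove that this mechanism is unavoidable: a large support whose order is proportional to its size lies on a connected algebraic curve of bounded degree.

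## 1 Introduction

Many gradient estimators for discrete variables draw a hard sample, differentiate the loss at that sample, and reweight the derivative. They are cheap, but they cannot be unbiased for all smooth losses. One measure of their accuracy is their *order*, the largest degree up to which they are unbiased on polynomials.

For one-hot categorical variables, the straight-through estimator has order 1 (Bengio et al., 2013) and ReinMax has order 2 (Liu et al., 2023). Recently, He and Wu (2026) introduced Fini, which prescribes the order and selects the exact weight of least norm. For a scalar variable with $K$ values, their construction works up to order $K$. For the same $K$ outcomes encoded as one-hot vectors, they treat order 2.

The encoding is often a design choice. Outcomes may be mapped to numbers, to Fourier features, or to the vectors of a codebook. How high can the order be when $K$ outcomes are encoded in $d$ dimensions?

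We show that some such encoding admits order $D\ge2$ if and only if

$$\boxed{K\ \ge\ (D-1)\,d+1.}$$

Each additional order therefore costs $d$ additional outcomes.

**Contributions:**

- **A sharp order barrier.** The best order on $K$ points spanning $\mathbb R^d$ is $\lceil K/d\rceil$, for all $K>d\ge1$. No general-position assumption is made (§4).
- **Higher derivatives and partial exactness.** With $r$ derivatives of the loss, the order is at most $r+r(K-1)/d$. Above this value we bound the dimension of the space of unbiased directions (§4).
- **Optimal estimators.** We give closed-form estimators that attain the barrier. On one family of optimal supports, the weight norm is controlled by a constant independent of order and dimension (§3, §4).
- **Structure of high-order supports.** Order above $K/(\nu+1)+O_\nu(1)$ forces the support onto a connected curve of degree at most $\nu$. This classifies the large optimal supports in general position (§4).

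## 2 Background

### 2.1 Finite-Order Pathwise Gradients

Let $X\subset\mathbb R^d$ consist of $K\ge2$ points that affinely span $\mathbb R^d$. A support in a larger space is replaced by its copy in its affine hull, so one-hot vectors have $d=K-1$. Write $\mathcal P_D$ for the polynomials of total degree at most $D$.

Let $p_\theta$ be a differentiable family of positive distributions on $X$. Its *velocity* along a parameter coordinate is $c=\partial_\theta p_\theta$, an element of

$$T=\Big\{c\in\mathbb R^X:\ \sum_x c(x)=0\Big\}.$$

The estimator $w(Z)^\top\nabla f(Z)$ is degree-$D$ exact if its mean equals $\partial_\theta\mathbb E_\theta[f(Z)]$ for all $f\in\mathcal P_D$. When exact weights exist, we write $w_D^\star$ for the one that minimizes $\|w\|_2^2=\mathbb E_\theta|w(Z)|^2$, following He and Wu (2026).

We also allow weights $w_\alpha$ on all derivatives of orders $1,\dots,r$. With $u_\alpha=p_\theta w_\alpha$, exactness reads

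$$\sum_{x\in X}c(x)f(x)=\sum_{x\in X}\ \sum_{1\le|\alpha|\le r}u_\alpha(x)\,\partial^\alpha f(x)\qquad\text{for all }f\in\mathcal P_D.\tag{1}$$

Let $\mathcal E_{D,r}(X)\subseteq T$ be the space of velocities for which (1) has a solution $u$. This space does not depend on $p_\theta$.

### 2.2 Flat Polynomials and the Order of a Support

Call $f$ *$r$-flat* on $X$ if its derivatives of orders $1,\dots,r$ vanish at every point of $X$. For $r=1$ we say *flat*. A linear functional lies in the span of other functionals exactly when it vanishes on their common kernel. Hence

$$c\in\mathcal E_{D,r}(X)\iff\sum_xc(x)f(x)=0\ \text{ for every $r$-flat }f\in\mathcal P_D.\tag{2}$$

The restriction to linear, single-sample estimators therefore loses nothing. If $c\notin\mathcal E_{D,r}(X)$, then for some $r$-flat $f\in\mathcal P_D$ the true gradients for $f$ and $-f$ are nonzero and opposite. A procedure that only queries derivatives of orders $1,\dots,r$ on $X$ has the same output distribution for both losses. It cannot even determine the sign of the gradient.

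Define

$$\operatorname{ord}_r(X)=\max\{D:\ \mathcal E_{D,r}(X)=T\},\qquad \operatorname{ord}(X)=\operatorname{ord}_1(X).$$

By (2), $\operatorname{ord}_r(X)\ge D$ means that every $r$-flat polynomial in $\mathcal P_D$ is constant on $X$. These notions are invariant under affine changes of coordinates. They are also unchanged by enlarging the ambient space, because restriction and composition with an affine projection both preserve flatness.

If the velocities of a family span $T$ as $\theta$ varies, then $\operatorname{ord}_r(X)$ is the best order attainable throughout that family. This holds for the softmax with free logits. It also holds for every exponential family $p_\theta(x)\propto h(x)e^{\langle\theta,x\rangle}$ on an open parameter set. Indeed, if $\mathbb E_\theta f$ is locally equal to a constant $a$, then $\sum_xh(x)(f(x)-a)e^{\langle\theta,x\rangle}=0$, which forces $f=a$ on $X$.

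## 3 Estimators from Curves

To build an exact estimator, we place the support on a curve, interpolate the gradient along the curve, and integrate.

Take $\gamma(t)=(t,t^2,\dots,t^d)$ and $x_i=\gamma(t_i)$ for distinct real numbers $t_0,\dots,t_{K-1}$, where $K>d$. These points affinely span $\mathbb R^d$. Let $\Lambda_i$ be the Lagrange basis for the nodes $t_i$.

For $D=\lceil K/d\rceil$ and $f\in\mathcal P_D$, each entry of $\nabla f(\gamma(t))$ has degree at most $(D-1)d\le K-1$. Therefore $\nabla f(\gamma(t))=\sum_i\Lambda_i(t)\nabla f(x_i)$. Integrating against $\gamma'(t)$ recovers each difference $f(x_j)-f(x_0)$. Since $\sum_jc(x_j)=0$, the weight

$$\boxed{w(x_i)=\frac1{p_\theta(x_i)}\sum_{j}\partial_\theta p_\theta(x_j)\int_{t_0}^{t_j}\Lambda_i(t)\,\gamma'(t)\,dt}\tag{3}$$

is exact to degree $\lceil K/d\rceil$.

Other curves work as well. By a *star* we mean a support that consists of the origin and points on the coordinate axes.

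**Proposition 3.1.**

(a) *If $X$ lies on an irreducible algebraic curve of degree $\nu$ in $\mathbb C^d$, then $\operatorname{ord}(X)\ge\lceil K/\nu\rceil$.*

(b) *If $X$ is a star with at least $L$ nonzero points on each axis, then $\operatorname{ord}_r(X)\ge r(L+1)$.*

**Third-order example:** Let $X=\{0\}\cup\{e_j/2,\ e_j:1\le j\le d\}$, so that $K=2d+1$. Put $a_j=c(e_j/2)$ and $b_j=c(e_j)$. Quadratic interpolation on each axis gives the degree-3 exact weight $w=u/p_\theta$, where

$$u(0)=\sum_j\frac{5a_j+4b_j}{24}\,e_j,\qquad u(e_j/2)=\frac{a_j+2b_j}{3}\,e_j,\qquad u(e_j)=\frac{4b_j-a_j}{24}\,e_j .$$

## 4 Theory

We prove that the constructions of §3 have optimal order, bound the weight norm at the barrier, and describe the supports of high order. The proofs of the main results are in the appendices. We begin with a bound on the number of unbiased directions.

**Theorem 4.1.** *Let $X$ be any set of $K$ points affinely spanning $\mathbb R^d$. For all integers $D>r\ge1$,*

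$$(D-2r)\,\dim\mathcal E_{D,r}(X)\ \le\ (D-r)\,(K-1-d).\tag{4}$$

*Equality holds when $D=r(L+1)$ with $L\ge2$ and $X$ is a star with either $L$ nonzero points or one nonzero point on each axis.*

The proof tests (1) on powers of affine functions and assembles the resulting identities into a square matrix of polynomials. The determinant vanishes at every point of a grid except one, which forces its degree to be large. Each unbiased direction lowers the available degree.

**Corollary 4.2 (Order barrier).** *Every such $X$ satisfies $\operatorname{ord}_r(X)\le r+r(K-1)/d$, and this value is attained whenever $d$ divides $K-1$. For all $K>d\ge1$,*

$$\max_X\ \operatorname{ord}(X)=\Big\lceil\frac Kd\Big\rceil .$$

*Proof.* With $\dim\mathcal E_{D,r}=K-1$, inequality (4) becomes $(D-r)d\le r(K-1)$. For $r=1$ this gives $D\le1+\lfloor(K-1)/d\rfloor=\lceil K/d\rceil$. Proposition 3.1(b) and formula (3) give attainment. ∎

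In geometric terms, any $nd$ points that affinely span $\mathbb R^d$ are critical points of a polynomial of degree at most $n+1$ that is not constant on them.

Theorem 4.1 also measures the loss when the support is too small. For $r=1$ and $D\ge3$, the unbiased velocities have codimension at least

$$\frac{(D-1)d+1-K}{D-2}$$

in $T$. For cubic losses, each outcome short of $2d+1$ costs at least one direction.

Interpolation at badly placed nodes can make (3) very large. The next result shows that large weights are not required to reach the barrier.

**Proposition 4.3.** *Let $D\ge2$, and let $X$ be the star with nodes $t_i=\frac12\big(1-\cos\frac{i\pi}{D-1}\big)$, $0\le i\le D-1$, on each axis. Thus $X$ lies in the unit ball and $K=(D-1)d+1$. With $s_\theta=\partial_\theta\log p_\theta$,*

$$\|w_D^\star\|_2^2\ \le\ \frac{\pi^2}{8}\cdot\frac{\max_xp_\theta(x)}{\min_xp_\theta(x)}\cdot\|s_\theta\|_2^2 .$$

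Condition (1) makes no reference to a path between support points. Nevertheless, high order forces the support onto a curve. Here a curve is a finite union of irreducible algebraic curves in $\mathbb C^d$, and its degree is the sum of their degrees.

**Theorem 4.4.** *For each integer $\nu\ge1$ there is a constant $C_\nu$, independent of $K$ and $d$, with the following property. If*

$$\operatorname{ord}(X)\ \ge\ \frac{K}{\nu+1}+C_\nu,$$

*then $X$ lies on a connected curve of degree at most $\nu$ in $\mathbb C^d$.*

The slope $1/(\nu+1)$ cannot be lowered. Many points on an irreducible curve of degree $\nu+1$ lie on no curve of smaller degree, yet by Proposition 3.1(a) their order is at least $K/(\nu+1)$.

A *rational normal curve* is an irreducible curve of degree $d$ that spans $\mathbb C^d$. The curve $\gamma$ of §3 is an example.

**Corollary 4.5.** *Let $K$ be sufficiently large in terms of $d$, and suppose that no $d+1$ points of $X$ lie on a hyperplane. Then $\operatorname{ord}(X)=\lceil K/d\rceil$ if and only if $X$ lies on a rational normal curve. Otherwise $\operatorname{ord}(X)<K/(d+1)+C_d$.*

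*Proof.* On a rational normal curve, Proposition 3.1(a) and Corollary 4.2 give order $\lceil K/d\rceil$. Conversely, suppose $\operatorname{ord}(X)\ge K/(d+1)+C_d$, which holds for optimal supports when $K$ is large. By Theorem 4.4, $X$ lies on a curve of degree at most $d$. If $K>d^2$, some component contains $d+1$ points of $X$ and hence spans $\mathbb C^d$. An irreducible spanning curve has degree at least $d$, so this component is the whole curve. ∎

## 5 Related Work

**Finite-order gradient estimators.** Liu et al. (2023) derive ReinMax from a second-order integration rule. Hooper and Shekhovtsov (2026) optimize variance among quadratically unbiased estimators. Wang and Bui (2026) test other second-order Runge–Kutta rules, find no gain, and discuss the difficulty of reducing the bias further.

He and Wu (2026) introduce the framework used here. They rule out exactness for all smooth losses, state that scalar order $D$ requires $D$ support points, and relate their Poisson weights to quadrature. Corollary 4.2 recovers their support condition at $d=1$ and extends it to all dimensions. The constructions of §3 carry the quadrature viewpoint over to curves.

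**Hermite interpolation.** If values and gradients on $X$ can be prescribed freely in degree $D$, then $\operatorname{ord}(X)<D$. For points in linearly general position, Catalisano et al. (1993) prove that degree $\max\{3,\lceil(2K-1)/d\rceil\}$ suffices. Nagel and Trok (2020) prove the corresponding Segre bound for arbitrary points. These interpolation results are sharp, and they lead to an order bound of about $2K/d$. We gain the factor of two because one nonconstant flat polynomial is enough.

**Syzygies.** Passing from derivative conditions to powers of linear forms is a classical duality (Emsalem and Iarrobino, 1995). For $r=1$ it turns exact estimators into linear syzygies among $K$ powers of degree $m=D-1$.

Lower bounds on the number of generators are known for linearly presented ideals of finite colength. Eisenbud et al. (2006, §11) obtain $2m+1$ in three variables, and Yang (2026) pursues generator bounds further. Exactness does not imply linear presentation. For $d,m\ge2$, an optimal star gives the ideal $\sum_j(\xi_0,\xi_j)^m$, in which $\xi_1^m$ and $\xi_2^m$ have a minimal syzygy of degree $m$.

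**Proof techniques.** The last step of Theorem 4.1 is a case of the grid theorem of Alon and Füredi (1993). The determinant is modeled on the socle determinant of a complete intersection (Wiebe, 1969). Kernel vectors of polynomial matrices also drive the determinantal complexity bounds of Sheshadri (2026), which use Bézout counts; see also Kumar and Volk (2026).

The first step of Theorem 4.4 is an instance of the known principle that small Cayley–Bacharach sets lie on curves of low degree (see Picoco, 2023). We derive the form we need from Bigatti et al. (1994).

## 6 Worked Examples

The table lists exact orders for several encodings.

| Support | Dimension | Order |
|---|---|---|
| Any $K$ scalars | $1$ | $K$ |
| Any $K\ge3$ points on a circle | $2$ | $\lceil K/2\rceil$ |
| Features $(\cos k\phi,\sin k\phi)_{1\le k\le q}$ at $K>2q$ distinct angles | $2q$ | $\lceil K/(2q)\rceil$ |
| Any spanning codebook with $K\le2d$ | $d$ | $2$ |
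| One-hot vectors | $K-1$ | $2$ |

All upper bounds come from Corollary 4.2. The first three supports lie on rational normal curves, which gives their lower bounds. The last two lower bounds follow from the identity

$$f(y)-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(y)\big)^\top(y-x),\qquad f\in\mathcal P_2 .$$

One-hot vectors are affinely equivalent to a star with $L=1$. Their order with $r$ derivatives is therefore exactly $2r$. At degree $2r+1$, inequality (4) shows that no nonzero velocity admits an exact estimator.

## 7 Discussion

**Limitations:** The barrier concerns estimators that use derivatives of the loss on the support. It does not restrict score-function estimators, which use loss values, or relaxations that evaluate the loss elsewhere. For $r\ge2$ and $d\nmid K-1$, our upper and lower bounds can differ by up to $r-1$. Theorem 4.4 treats $r=1$, and we have not estimated $C_\nu$. The results are theoretical, and we make no claim that high-order encodings train better.

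**Conclusion:** The scalar order $K$ and the one-hot order 2 are the two endpoints of the formula $\lceil K/d\rceil$. Integration along a curve of degree $d$ attains this order, and every sufficiently large optimal support lies on a connected curve of degree at most $d$.

## References

- N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European J. Combin.* 14, 1993.
- Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
- A. Bigatti, A. V. Geramita, and J. Migliore. Geometric consequences of extremal behavior in a theorem of Macaulay. *Trans. AMS* 346, 1994.
- M. V. Catalisano, N. V. Trung, and G. Valla. A sharp bound for the regularity index of fat points in general position. *Proc. AMS* 118, 1993.
- D. Eisenbud, C. Huneke, and B. Ulrich. The regularity of Tor and graded Betti numbers. *Amer. J. Math.* 128, 2006.
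- J. Emsalem and A. Iarrobino. Inverse system of a symbolic power, I. *J. Algebra* 174, 1995.
- L. Gruson, R. Lazarsfeld, and C. Peskine. On a theorem of Castelnuovo, and the equations defining space curves. *Invent. Math.* 72, 1983.
- D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.
- Hooper and Shekhovtsov, 2026. Cited as described by He and Wu (2026).
- J. Kollár. Sharp effective Nullstellensatz. *J. AMS* 1, 1988.
- M. Kumar and B. L. Volk. A quadratic lower bound on determinantal complexity. arXiv:2609.34462, 2026.
- L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: straight-through and beyond. *NeurIPS*, 2023.
- J. Migliore. The geometry of Hilbert functions. arXiv:math/0502145, 2005.
- U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. *Ann. Sc. Norm. Super. Pisa*, 2020.
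- N. Picoco. Geometry of points satisfying Cayley–Bacharach conditions and applications. *J. Algebra*, 2023.
- K. Sheshadri. Conormal lower bounds for determinantal complexity: Fermat slices, tight bounds, and a ceiling. arXiv:2606.15970, 2026.
- D. Wang and T. D. Bui. Beyond ReinMax: low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.
- H. Wiebe. Über homologische Invarianten lokaler Ringe. *Math. Ann.* 179, 1969.
- F. Yang. The Eisenbud–Huneke–Ulrich conjecture and bounds on minimal generators. arXiv:2609.12302, 2026.

---

# Appendix

## A Estimators on Curves

### A.1 Proof of Proposition 3.1

(a) Let $D=\lceil K/\nu\rceil$ and let $f\in\mathcal P_D$ be flat on $X$. Each partial derivative of $f$ has degree at most $D-1$ and vanishes at $K>(D-1)\nu$ points of the curve. By Bézout's theorem it vanishes on the whole curve. The smooth locus of an irreducible complex curve is connected and dense, so $f$ is constant on the curve.

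(b) Let $f\in\mathcal P_{r(L+1)}$ be $r$-flat on $X$. The derivative of $t\mapsto f(te_j)$ has degree less than $r(L+1)$. It has at least $L+1$ zeros of multiplicity at least $r$, so it vanishes identically. Hence $f=f(0)$ on every axis. ∎

### A.2 Proof of Proposition 4.3

Put $L=D-1$, and fix $f\in\mathcal P_D$ and an axis $j$. Let

$$g(t)=\partial_jf(te_j),\qquad G(\phi)=g\Big(\frac{1-\cos\phi}2\Big).$$

Then $G$ is a cosine polynomial of degree at most $L$. So $G^2$ has degree at most $2L$, and its coefficient of $\cos2L\phi$ is nonnegative.

The trapezoidal rule with $L$ panels on $[0,\pi]$ is exact on $\cos k\phi$ for $0\le k<2L$, and it assigns the value $\pi$ to $\cos2L\phi$. Therefore

$$\int_0^\pi G^2\,d\phi\le\frac\pi L\sum_{i=0}^Lg(t_i)^2 .$$

For $t\in[0,1]$, Cauchy–Schwarz gives

$$|f(te_j)-f(0)|^2\le\Big(\frac12\int_0^\pi|G|\sin\phi\,d\phi\Big)^2\le\frac{\pi^2}{8L}\sum_{i=0}^Lg(t_i)^2 .$$

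Sum over the $L$ nonzero nodes and over the axes. Different axes use different components of $\nabla f(0)$, so

$$\sum_{x\in X}(f(x)-f(0))^2\le\frac{\pi^2}8\sum_{x\in X}|\nabla f(x)|^2 .$$

Since $\mathbb E_\theta s_\theta=0$, we obtain

$$(\partial_\theta\mathbb E_\theta f)^2\le\|s_\theta\|_2^2\ \mathbb E_\theta(f(Z)-f(0))^2\le\frac{\pi^2}8\,\frac{\max p_\theta}{\min p_\theta}\,\|s_\theta\|_2^2\ \mathbb E_\theta|\nabla f(Z)|^2 .$$

Thus $\nabla f|_X\mapsto\partial_\theta\mathbb E_\theta f$ is a well-defined functional on a subspace of $L^2(p_\theta;\mathbb R^d)$, and its squared norm obeys the stated bound. Its Riesz representer is an exact weight with that norm. ∎

## B Proof of Theorem 4.1

Put $m=D-r\ge1$, $n=K-1$ and $k=\dim\mathcal E_{D,r}(X)$. Label $X=\{x_0,\dots,x_n\}$ and choose affine coordinates so that $x_0=0$ and $x_j=e_j$ for $1\le j\le d$. For $\xi\in\mathbb C^d$ define

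$$\ell_i(\xi)=1+\langle\xi,x_i\rangle,\qquad\psi_i(\xi)=\ell_i(\xi)^m-1,$$

where the pairing is bilinear. Note that $\psi_0=0$.

**Step 1: one identity for each velocity.** Write $c_i=c(x_i)$. A *relation of cost $\rho$* for $c\in T$ is a polynomial identity

$$\sum_{i=1}^na_i(\xi)\psi_i(\xi)+\sum_{j=1}^db_j(\xi)\,\xi_j=0\tag{5}$$

with $a_i(0)=c_i$, $\deg a_i\le\rho$ and $\deg b_j\le\rho-1$.

Every $c\in T$ has a relation of cost $m$. Take $a_i=c_i$. The polynomial $\sum_ic_i\psi_i$ has degree at most $m$ and no constant term, so it can be written as $-\sum_jb_j\xi_j$ with $\deg b_j\le m-1$.

Every $c\in\mathcal E_{D,r}(X)$ has a relation of cost $r$. To see this, apply (1) to $f(z)=(1+\langle\xi,z\rangle)^D$ for real $\xi$. This gives the polynomial identity $\sum_{i=0}^na_i\ell_i^m=0$, where

$$a_i=c_i\,\ell_i^{\,r}-\sum_{1\le|\alpha|\le r}\frac{D!}{(D-|\alpha|)!}\,u_\alpha(x_i)\,\xi^\alpha\,\ell_i^{\,r-|\alpha|}.$$

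Here $\deg a_i\le r$ and $a_i(0)=c_i$. Substituting $\ell_i^m=\psi_i+1$ yields

$$\sum_{i=1}^na_i\psi_i+\sum_{i=0}^na_i=0 .$$

The second sum has degree at most $r$, and its constant term is $\sum_ic_i=0$. It therefore equals $\sum_jb_j\xi_j$ with $\deg b_j\le r-1$.

**Step 2: a determinant of low degree.** Choose a basis of $T$ whose first $k$ vectors lie in $\mathcal E_{D,r}(X)$. Use relations of cost $r$ for these vectors and relations of cost $m$ for the other $n-k$. Stacking them gives

$$A(\xi)\,\psi(\xi)+B(\xi)\,\xi=0,\qquad\psi=(\psi_1,\dots,\psi_n)^\top,\tag{6}$$

where $A$ is $n\times n$ and $B$ is $n\times d$. The matrix $A(0)$ is invertible, because $c\mapsto(c_1,\dots,c_n)$ is an isomorphism from $T$ to $\mathbb R^n$.

Let $M$ be obtained from $A$ by replacing its first $d$ columns with $B$, and put $\Delta=\det M$. Each term of the determinant takes one entry from each row, and exactly $d$ of these entries come from $B$. Hence

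$$\deg\Delta\le kr+(n-k)m-d.\tag{7}$$

**Step 3: $\Delta(0)\ne0$.** The linear part of $\psi_i$ is $m\langle\xi,x_i\rangle$. Comparing linear terms in (6) gives $B(0)=-mA(0)\mathbf X$, where $\mathbf X$ has rows $x_1^\top,\dots,x_n^\top$. The first $d$ rows of $\mathbf X$ form the identity matrix. Therefore

$$M(0)=A(0)\begin{pmatrix}-mI_d&0\\ *&I_{n-d}\end{pmatrix},\qquad\Delta(0)=(-m)^d\det A(0)\neq0 .$$

**Step 4: $\Delta$ vanishes on the rest of a grid.** Let

$$\Gamma=\{\xi\in\mathbb C^d:\ (1+\xi_j)^m=1\text{ for all }j\}.$$

On $\Gamma$ we have $\psi_1=\dots=\psi_d=0$, so (6) becomes

$$M(\xi)\,\big(\xi_1,\dots,\xi_d,\psi_{d+1}(\xi),\dots,\psi_n(\xi)\big)^\top=0 .$$

For $\xi\in\Gamma\setminus\{0\}$ this kernel vector is nonzero, and so $\Delta(\xi)=0$.

**Step 5: comparing degrees.** Put $\zeta_j=1+\xi_j$. By Steps 3 and 4,

$$\sum_{\xi\in\Gamma}\zeta_1\cdots\zeta_d\,\Delta(\xi)=\Delta(0)\ne0 .$$

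Expand $\Delta$ in monomials $\zeta^\beta$. Each $\zeta_j$ runs over the $m$-th roots of unity, so a monomial contributes only if $m$ divides $\beta_j+1$ for every $j$. Some monomial must contribute, and hence $\deg\Delta\ge d(m-1)$.

Together with (7), this gives $kr+(n-k)m\ge dm$. Equivalently, $(m-r)k\le m(n-d)$, which is (4).

**Equality.** Let $D=r(L+1)$. Suppose that $a$ axes carry $L$ nonzero points each and that the others carry one. Then $K-1-d=a(L-1)$, and (4) reads $k\le aL$.

By the proof of Proposition 3.1(b), every $r$-flat $f\in\mathcal P_D$ is constant on the $aL+1$ points of the long axes. By (2), every velocity supported on these points lies in $\mathcal E_{D,r}(X)$. Thus $k\ge aL$. ∎

## C Proof of Theorem 4.4

### C.1 Results used

Regard $X$ as a subset of $\mathbb C^d\subset\mathbb P^d$. Let $H(j)=\dim(\mathcal P_j|_X)$ and $\delta(j)=H(j)-H(j-1)$. We use Bézout's theorem and the fact that a curve of degree $R$ is the common zero set of polynomials of degree at most $R$. We also use the following results.

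**(F1) Macaulay's bound.** The function $H$ increases strictly until it reaches $K$. If $\delta(j)\le j$, then $\delta(j+1)\le\delta(j)$. See Migliore (2005, §2).

**(F2) Bigatti–Geramita–Migliore.** Suppose $\delta(j)=\delta(j+1)=\sigma$ with $1\le\sigma\le j$. Then the forms of degree at most $j$ that vanish on $X$ generate a saturated, $j$-regular ideal. It defines a one-dimensional scheme $V$ of degree $\sigma$, possibly with isolated points. In particular, forms of degree $j$ surject onto $H^0(\mathcal O_V(j))$. See Bigatti et al. (1994) and Migliore (2005, Prop. 2.14 and §5).

**(F3) Irreducible curves.** Let $\bar Y$ be a reduced irreducible projective curve of degree $\mu$ and arithmetic genus $g$. Then $0\le g\le(\mu-1)(\mu-2)/2$. For $N\ge\mu$, forms of degree $N$ surject onto $H^0(\mathcal O_{\bar Y}(N))$ (Gruson et al., 1983). A line bundle of degree $t$ on $\bar Y$ satisfies

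$$t+1-g\le h^0\le\max\{0,t+1\},$$

and it has $h^1=0$ when $t>2g-2$.

**(F4) Effective Nullstellensatz.** If polynomials of degree at most $R$ have no common zero in $\mathbb C^d$, then $1$ is a combination of them with polynomial coefficients of degree bounded in terms of $d$ and $R$ (Kollár, 1988).

### C.2 The proof

Let $D=\operatorname{ord}(X)\ge K/(\nu+1)+C_\nu$. Then $K\le(\nu+1)D$. By choosing $C_\nu$ large, we may assume that $D$ is as large as needed in terms of $\nu$.

Throughout, $O(1)$ denotes a bound that depends only on $\nu$. Corollary 4.2 gives $d\le(K-1)/(D-1)=O(1)$. By taking real and imaginary parts, we see that every complex flat polynomial of degree at most $D$ is constant on $X$. We work over $\mathbb C$ from now on.

**Step 0: no point can be separated in low degree.** Put $s=\lfloor(D-1)/2\rfloor$. We claim that if $q\in\mathcal P_s$ vanishes on $X\setminus\{x\}$ for some $x\in X$, then $q(x)=0$.

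Otherwise, choose an affine function $\ell$ with $\ell(x)=1$ and $\nabla\ell=-2\nabla q(x)/q(x)$. Then $q^2\ell\in\mathcal P_D$ is flat on $X$ and is nonzero at exactly one point of $X$. This is a contradiction.

**Step 1: $X$ lies on a curve of bounded degree.** Step 0 gives $H(s)<K$, so $\delta(j)\ge1$ for $j\le s$. Put $R=10(\nu+1)$. For large $D$, we have $R\le s/4$, and the interval $[s/4,s/2]$ contains at least $D/10$ integers. Since $\sum_j\delta(j)=K$, some $j_0$ in this interval has $\delta(j_0)\le R$.

By (F1),

$$R\ge\delta(j_0)\ge\delta(j_0+1)\ge\dots\ge\delta(j_0+R)\ge1 .$$

Two consecutive terms must agree. Hence (F2) applies for some $j\le s$ and gives a scheme $V\supset X$ of degree at most $R$.

Suppose that $x\in X$ is an isolated point of $V$. Some section of $\mathcal O_V(j)$ is nonzero at $x$ and zero on the other connected components of $V$. By (F2) it comes from a form of degree $j$, contradicting Step 0.

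So $X$ lies on the one-dimensional components of $V$. Their affine parts form a curve $C\subset\mathbb C^d$ of degree at most $R$.

**Step 2: each component carries few points or many.** We show that there is $b=O(1)$ such that every component $Y$ of $C$, of degree $\mu$, satisfies

$$|X\cap Y|\le b\qquad\text{or}\qquad|X\cap Y|\ge\mu D-b.\tag{8}$$

Order the coordinates so that $z_1$ is not constant on $Y$. For $2\le i\le d$, let $F_i(z_1,z_i)$ be the irreducible equation of the projection of $Y$ to the $(z_1,z_i)$-plane. It has degree at most $\mu$ and involves $z_i$. Hence $\partial_iF_i$ does not vanish identically on $Y$.

Choose $G\in\mathcal P_R$ that vanishes on the other components of $C$ but not identically on $Y$. Put

$$P=G\prod_{i=2}^d\partial_iF_i,\qquad X'=\{x\in X:P(x)\ne0\},\qquad n=|X'| .$$

Then $\deg P=O(1)$ and $X'\subset Y$. By Bézout's theorem, $n\ge|X\cap Y|-O(1)$. At each point of $X'$ the gradients $\nabla F_2,\dots,\nabla F_d$ are independent. Thus $Y$ is smooth there, and these gradients span the annihilator of its tangent line.

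Let $N=D-2\deg P-\mu$, which is at least $\mu$ for large $D$. Let $g$ be the arithmetic genus of the projective closure $\bar Y$. To prove (8), it suffices to rule out

$$g+2\le n\le\mu N-2g-1.\tag{9}$$

Assume (9). Let $U_1\subset\mathcal P_N|_Y$ consist of those $q$ for which $P^2q$ has zero derivative along $Y$ at every point of $X'$. Let $U_2\subset U_1$ consist of those that also vanish on $X'$. Elements of $U_2$ vanish to second order along $Y$ at each point of $X'$. By (F3),

$$\dim U_1\ge\mu N+1-g-n,\qquad\dim U_2\le\max\{0,\ \mu N-2n+1\}.$$

With (9), these bounds give $\dim U_1-\dim U_2\ge2$. So evaluation on $X'$ has rank at least 2 on $U_1$. We can therefore choose $q_1\in\mathcal P_N$, with restriction in $U_1$, such that $P^2q_1$ is not constant on $X'$.

It remains to cancel the derivatives transverse to $Y$. The bundle $\mathcal O_{\bar Y}(N)(-X')$ has degree $\mu N-n>2g-2$. By (F3), polynomials in $\mathcal P_N$ therefore take arbitrary values on $X'$.

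At each $x\in X'$, the vector $\nabla(P^2q_1)(x)$ is a combination of the $\nabla F_i(x)$. We can thus choose $q_2,\dots,q_d\in\mathcal P_N$ with

$$\nabla(P^2q_1)(x)+P(x)^2\sum_{i=2}^dq_i(x)\nabla F_i(x)=0\qquad\text{for all }x\in X'.$$

Now set

$$f=P^2\Big(q_1+\sum_{i=2}^dF_iq_i\Big)\in\mathcal P_D .$$

This polynomial is flat on $X'$ by construction. It is flat on $X\setminus X'$ because $P$ vanishes there. On $X'$ it equals $P^2q_1$, which is not constant. This contradiction proves (8).

**Step 3: components with few points can be discarded.** Let $C'$ be the union of the components that contain more than $b$ points of $X$. At most $Rb$ points of $X$ lie outside $C'$.

Suppose that $x$ is one of them. Take a polynomial of degree at most $R$ that vanishes on $C'$ but not at $x$. For each other point of $X\setminus C'$, multiply by an affine function that vanishes at that point but not at $x$. The product has degree $O(1)$ and contradicts Step 0. Hence $X\subset C'$.

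**Step 4: degree and connectedness.** Distinct components of $C'$ meet in $O(1)$ points. Summing (8) over the components gives

$$K\ge D\deg C'-O(1).$$

If $\deg C'\ge\nu+1$, then $D\le K/(\nu+1)+O(1)$, which is false for large $C_\nu$. So $\deg C'\le\nu$.

Finally, suppose that $C'$ is a disjoint union $C'_0\sqcup C'_1$ of two nonempty unions of components. Both parts contain points of $X$. Applying (F4) to their defining equations gives a polynomial $q$ of degree $O(1)$ that equals $0$ on $C'_0$ and $1$ on $C'_1$.

Then $3q^2-2q^3$ is flat on $X$, takes both values $0$ and $1$ on $X$, and has degree at most $D$ when $D$ is large. This is a contradiction, so $C'$ is connected. ∎
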